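\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\renewcommand{\P}{{\rm P}}
\newcommand{\vol}{{\rm vol}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Dimension-Free Discrepancy Bounds for Latinization\\ After Deleting Few Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Latinization turns a point set in $[0,1)^d$ into a Latin hypercube by replacing coordinates with ranks. We study how much it can increase the star discrepancy. From every $N$-point set of star discrepancy at most $\eps$ one can delete $O(\eps N)$ points so that all Latinizations of the rest have star discrepancy $O(\Lambda\eps)$, where $\Lambda=\min\{d,(\ln(16/\eps)/\ln\ln(16/\eps))^2\}$. For large $d$, small $\eps$ and $N\ge Cd/\eps^2$ this is sharp in two respects. The order $\Lambda\eps$ cannot be improved even if $\eps^\gamma N$ deletions are allowed, with $\gamma\in(0,1)$ fixed, and with only $\eps N/24$ deletions the worst case has order $\min\{1,d\eps\}$. As a consequence of the upper bound, for all $N\ge d$ the best Latin hypercube is worse than the best $N$-point set by a factor of at most $O((\ln(16N/d)/\ln\ln(16N/d))^2)$.
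\end{abstract}

\section{Introduction}

The star discrepancy measures how evenly a point set fills the unit cube, and through the Koksma-Hlawka inequality it controls the error of quasi-Monte Carlo integration \cite{Nie92}. Throughout, point sets are multi-sets. For a non-empty finite $P\subset[0,1)^d$ let $\mu_P(B):=|P\cap B|/|P|$. Let $\lambda$ be the Lebesgue measure on $[0,1)^d$. For $y\in[0,1]^d$ the \emph{anchored box} $[0,y):=\prod_j[0,y_j)$ has volume $\vol(y):=\prod_jy_j$, and the \emph{star discrepancy} of $P$ is
\[
D^*(P):=\sup_{y\in[0,1]^d}\big|\mu_P([0,y))-\vol(y)\big|.
\]
Write $D^*(N,d)$ for its infimum over all $N$-point sets. There are absolute constants $c_0,c_1\in(0,1]$ and $C_0>0$ with
\begin{equation}\label{known}
\min\Big\{c_0,\,c_1\frac dN\Big\}\le D^*(N,d)\le C_0\sqrt{\frac dN}.
\end{equation}
The left inequality is due to Hinrichs \cite{Hin04}, the right one to Heinrich, Novak, Wasilkowski and Wo\'zniakowski \cite{HNWW01}. Dick \cite{Dic26} recently showed that the exponent $1/2$ of $N$ cannot be raised in any upper bound that is polynomial in $d$.

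For random point sets the picture is complete up to constants. If $d\ge2$ and $N\ge1600d$, then both independent uniform points \cite{HNWW01,Doe14} and Latin hypercube samples have expected star discrepancy of order $\sqrt{d/N}$. For Latin hypercube samples the upper bound was proved by Gnewuch and Hebbinghaus \cite{GH21} and the lower bound by Doerr, Doerr and Gnewuch \cite{DDG18}.

A Latin hypercube sample is what one gets from independent uniform points by replacing coordinates with ranks. The comparison in \cite{DDG18} therefore says that this operation changes the discrepancy of a \emph{typical} point set only by a constant factor. The operation makes sense for every point set. Saka, Gunzburger and Burkardt \cite{SGB07} studied it under the name \emph{Latinization} and gave evidence that it lowers the star discrepancy for several sampling methods; see \cite{Roy26} for a recent use. In the opposite direction, Cl\'ement, Doerr, Klamroth and Paquete \cite{CDKP24} keep the ranks and optimize the coordinates numerically in dimensions two and three. This suggests two questions.
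\begin{itemize}
\item[(a)] Does Latinization preserve the star discrepancy of \emph{every} point set, up to a factor that does not depend on the dimension?
\item[(b)] Is the \emph{best} Latin hypercube nearly as good as the best point set?
\end{itemize}
An elementary argument bounds the loss in both questions by $d+1$. For (b) one can also compare the upper bound of \cite{GH21} with the lower bounds of \cite{Hin04,Dic26}. For $N=d^3$, say, all these estimates lose a power of $d$, and we know of no better ones.

We show that the answer to (a) is no, but that the failure is always caused by few points. If $D^*(P)\le\eps$, then after deleting a suitable $O(\eps)$-fraction of $P$ the loss is $O((\ln(1/\eps)/\ln\ln(1/\eps))^2)$ as $\eps\to0$, uniformly in $d$ and $N$. The minimum of this factor and $d$ is of the right order when $d$ is large, $\eps$ is small and $N\ge Cd/\eps^2$. For (b) we obtain a positive answer up to a factor that is polylogarithmic in $N/d$.

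\section{Discrepancy Bounds for Latinized Point Sets}

We write $[N]:=\{1,\ldots,N\}$. All constants, including those in the $O$-notation, are absolute. We have not tried to optimize them.

\begin{definition}
Let $P=(p_n)_{n\in[N]}$ be a point set in $[0,1)^d$. For each $j\in[d]$ let $\pi_j$ be a permutation of $[N]$ such that $p_{m,j}<p_{n,j}$ implies $\pi_j(m)<\pi_j(n)$. Every point set $L=(\tilde p_n)_{n\in[N]}$ with
\[
\frac{\pi_j(n)-1}N\le\tilde p_{n,j}<\frac{\pi_j(n)}N\qquad\text{for all }n\in[N],\ j\in[d]
\]
is called a \emph{Latinization} of $P$.
\end{definition}

Thus ties may be broken arbitrarily, and the positions inside the intervals are arbitrary too. If the $p_n$ and these positions are independent and uniform, then $L$ is a Latin hypercube sample in the sense of \cite{MBC79}. If all coordinates are midpoints of their intervals, we call $L$ a \emph{centered Latin hypercube}.

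The elementary bound mentioned above, which we regard as folklore, is
\begin{equation}\label{folklore}
D^*(L)\le(d+1)D^*(P);
\end{equation}
see Lemma~\ref{ranks}. For $\eps\in(0,1]$ put
\[
\ell(\eps):=\frac{\ln(16/\eps)}{\ln\ln(16/\eps)}\qquad\text{and}\qquad\Lambda(d,\eps):=\min\{d,\ell(\eps)^2\}.
\]
The number $16$ only ensures that $\ell$ is decreasing and larger than $1$. Our main result replaces $d+1$ by $O(\Lambda)$.

\begin{theorem}\label{upper}
There is a constant $C>0$ such that the following holds for all $d,N\in\N$ and $\eps\in(0,1]$. Every $N$-point set $P\subset[0,1)^d$ with $D^*(P)\le\eps$ has a non-empty subset $Q$ with $|P\setminus Q|\le60\,\eps N$ such that every Latinization $L$ of $Q$ satisfies
\[
D^*(L)\le C\,\Lambda(d,\eps)\,\eps.
\]
\end{theorem}

Given $P$ and $\eps$, such a subset can be found by solving a linear program of polynomial size; see the end of Section~\ref{sec_upper}. The next theorem provides matching examples.

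\begin{theorem}\label{lower}
There are constants $c,C,d_0,\delta_0>0$ such that the following holds whenever $d\ge d_0$, $0<\eps\le\delta\le\delta_0$ and $N\ge Cd/\eps^2$.
\begin{itemize}
\item[(i)] There is an $N$-point set $P\subset[0,1)^d$ with $D^*(P)\le\eps$ such that every Latinization $L$ of every $Q\subseteq P$ with $|P\setminus Q|\le\eps N/24$ satisfies $D^*(L)\ge c\min\{1,d\eps\}$.
\item[(ii)] There is an $N$-point set $P\subset[0,1)^d$ with $D^*(P)\le\eps$ such that every Latinization $L$ of every $Q\subseteq P$ with $|P\setminus Q|\le\delta N$ satisfies $D^*(L)\ge c\,\Lambda(d,\delta)\,\eps$.
\end{itemize}
\end{theorem}

For instance, by (i) there are sets of $N=d^3$ points with discrepancy $O(\sqrt{d/N})=O(1/d)$ whose Latinizations have discrepancy bounded away from zero. For $\gamma\in(0,1)$ and $\delta\le\eps^\gamma$ we have $\Lambda(d,\delta)\ge\gamma^2\Lambda(d,\eps)$. So in the range of Theorem~\ref{lower} and for fixed $\gamma$, the worst case has order exactly $\Lambda(d,\eps)\eps$ for every deletion budget between $60\eps N$ and $\eps^\gamma N$.

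Let $D^*_{\rm Lat}(N,d)$ be the smallest star discrepancy of a centered Latin hypercube with $N$ points in $[0,1)^d$. This is a minimum over finitely many tuples of permutations.

\begin{corollary}\label{best}
There is a constant $C>0$ such that for all $d,N\in\N$ with $N\ge d$
\[
D^*(N,d)\le D^*_{\rm Lat}(N,d)\le C\min\bigg\{d,\Big(\frac{\ln(16N/d)}{\ln\ln(16N/d)}\Big)^2\bigg\}\,D^*(N,d).
\]
\end{corollary}

Theorem~\ref{lower} concerns the Latinization of a given set. It does not show that the factor in Corollary~\ref{best} is needed, and we do not know whether an absolute constant suffices there.

The squared logarithm comes from A.~A.~Markov's inequality: a polynomial of degree $M$ that is bounded by $\eps$ on $[0,1]$ has slope $O(M^2\eps)$, and the Chebyshev polynomials attain this order. These facts have well-known uses for Boolean functions and inclusion-exclusion \cite{LN90,NS94,FHKL16}, which guided both of our proofs. In the upper bound the difficulty is that the discrepancy function has no bounded degree. It behaves like a polynomial of degree $O(\ell(\eps))$ only after some points are ignored, and at first these points depend on the test box.

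\section{Proofs of Theorem~\ref{upper} and Corollary~\ref{best}}\label{sec_upper}

We use four lemmas. The first two reduce the problem to the one-dimensional projections. For a point set $Q$ put
\[
F_j(t):=\mu_Q(\{x\,|\,x_j<t\}),\qquad F(y):=(F_1(y_1),\ldots,F_d(y_d)),
\]
and
\[
\Delta(Q):=\sup_{y\in[0,1]^d}\big|\vol(F(y))-\vol(y)\big|.
\]

\begin{lemma}\label{ranks}
Every Latinization $L$ of $Q$ satisfies
\begin{equation}\label{same}
\mu_L([0,F(y)))=\mu_Q([0,y))\qquad\text{for all }y\in[0,1]^d
\end{equation}
and $|D^*(L)-\Delta(Q)|\le D^*(Q)$. In particular, \eqref{folklore} holds.
\end{lemma}

\begin{proof}
The points of $Q$ with $j$th coordinate below $y_j$ are those whose $j$th rank is at most $|Q|F_j(y_j)$. These are exactly the points whose $j$th coordinate in $L$ is below $F_j(y_j)$. This proves \eqref{same}, and the test boxes $[0,F(y))$ then give $D^*(L)\ge\Delta(Q)-D^*(Q)$.

Now let $u\in[0,1]^d$ and $G\in\N$. Since $F_j(0)=0$ and $F_j(1)=1$, there are consecutive multiples $y_j^-<y_j^+$ of $1/G$ in $[0,1]$ with $F_j(y_j^-)\le u_j\le F_j(y_j^+)$. By monotonicity and \eqref{same},
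\begin{align*}
\vol(y^-)-D^*(Q)&\le\mu_L([0,u))\le\vol(y^+)+D^*(Q),\\
\vol(y^-)-\Delta(Q)&\le\vol(u)\le\vol(y^+)+\Delta(Q).
\end{align*}
As $\vol(y^+)-\vol(y^-)\le d/G$, letting $G\to\infty$ yields $D^*(L)\le D^*(Q)+\Delta(Q)$. Finally, $\Delta(Q)\le\sup_y\sum_j|F_j(y_j)-y_j|\le d\,D^*(Q)$.
\end{proof}

Put $a(y):=\sum_{j=1}^d(1-y_j)$.

\begin{lemma}\label{product}
Suppose that
\begin{equation}\label{marginals}
\sum_{j=1}^d|F_j(y_j)-y_j|\le\eta\qquad\text{for all }y\in[0,1]^d\text{ with }a(y)\le1.
\end{equation}
Then $\Delta(Q)\le7\eta$.
\end{lemma}

\begin{proof}
Since $\Delta(Q)\le1$, we may assume $\eta\le1/4$. Let $y\in[0,1]^d$ be arbitrary and $a:=a(y)$. Give the index $j$ the weight $1-y_j$. Starting from singletons, merge two groups of indices as long as their joint weight is at most $1$. In the end at most one group has weight $\le1/2$, so there are at most $2a+1$ groups. For each group apply \eqref{marginals} with all other coordinates of $y$ set to $1$. This gives $\sum_j|F_j(y_j)-y_j|\le\eta(2a+1)$.

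Let $z_j:=\max\{y_j,F_j(y_j)\}$. Then $\sum_j(1-z_j)\ge a-\eta(2a+1)\ge a/2-1/4$, and hence $\prod_{i\ne j}z_i\le e^{5/4-a/2}$ for every $j$. Exchanging one factor at a time, we get
\[
|\vol(F(y))-\vol(y)|\le\sum_j|F_j(y_j)-y_j|\prod_{i\ne j}z_i\le\eta(2a+1)e^{5/4-a/2}\le4\sqrt e\,\eta\le7\eta.\qedhere
\]
\end{proof}

For the next two lemmas fix an $N$-point set $P$ with $D^*(P)\le\eps\le1$ and write $\mu:=\mu_P$. Let $r$ be the smallest positive integer with $r!\ge1/\eps$, and put
\[
\tau:=16r^2.
\]
By Stirling's formula, $\tau=O(\ell(\eps)^2)$.

Let $\mathcal K$ be the set of all functions $K(x)=\sum_{j=1}^dg_j(x_j)$ with $\int K\,d\lambda\le1$, where the $g_j:[0,1)\to[0,1]$ are non-decreasing, right-continuous step functions. The set $\mathcal K$ is convex. If $a(y)\le1$ and $S\subseteq[d]$, it contains
\[
K_{y,S}(x):=|\{j\in S\,|\,x_j\ge y_j\}|.
\]
The functions in $\mathcal K$ need not be integrated well by $P$, but their truncations are.

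\begin{lemma}\label{truncation}
Every $K\in\mathcal K$ satisfies
\[
\mu(\{K\ge\tau\})\le30\,\eps\qquad\text{and}\qquad\Big|\int\min\{K,\tau\}\,d\mu-\int K\,d\lambda\Big|\le32\,\tau\eps.
\]
\end{lemma}

\begin{proof}
We represent $K(x)/2$ as the variance of a random walk. Given $x\in[0,1)^d$, let $\xi_1,\ldots,\xi_d$ be independent random variables with values in $\{-1,0,1\}$ and
\[
\P_x(\xi_j=1)=\P_x(\xi_j=-1)=g_j(x_j)/4.
\]
Put $Z:=\sum_j\xi_j$ and, for $T>0$,
\[
v(x):=\E_x[Z^2]=K(x)/2,\qquad\psi_T(x):=\E_x[\min\{Z^2,T^2\}].
\]

We first show that $P$ integrates $\psi_T$ well. For every $\theta\in\R$,
\[
\E_x[\cos(\theta Z)]=\prod_{j=1}^d\big(1-g_j(x_j)\sin^2(\theta/2)\big).
\]
Each factor is a non-increasing, right-continuous step function of $x_j$ with values in $[0,1]$, and thus a convex combination of indicators of intervals $[0,t)$, $t\in[0,1]$. So the product is a convex combination of indicators of anchored boxes, and its integrals with respect to $\mu$ and $\lambda$ differ by at most $\eps$. Fourier inversion gives
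\[
(1-z^2)_+=\int_\R\kappa(\theta)\cos(\theta z)\,d\theta,\qquad\kappa(\theta):=\frac2\pi\,\frac{\sin\theta-\theta\cos\theta}{\theta^3}.
\]
Using $|\sin\theta-\theta\cos\theta|\le\min\{|\theta|^3/3,\,1+|\theta|\}$ and splitting the integral at $|\theta|=2$, we find $\int|\kappa|\le\frac4\pi(\frac23+\frac58)<2$. Since $\min\{Z^2,T^2\}=T^2-T^2(1-(Z/T)^2)_+$, it follows that
\begin{equation}\label{fourier}
\Big|\int\psi_T\,d\mu-\int\psi_T\,d\lambda\Big|\le2T^2\eps.
\end{equation}

Next let $x$ be random with law $\lambda$. Then the $\xi_j$ are again independent, and $\sum_j\P(\xi_j\ne0)\le1/2$. The number $H\ge|Z|$ of non-zero $\xi_j$ therefore satisfies $\P(H\ge k)\le2^{-k}/k!$. For $T\ge r$ we obtain
\[
0\le\int(v-\psi_T)\,d\lambda\le\E[(H^2-r^2)_+]=\sum_{k>r}(2k-1)\P(H\ge k)\le\sum_{k>r}\frac{2^{1-k}}{(k-1)!}\le\frac1{r!}\le\eps.
\]
Together with \eqref{fourier} this gives
\begin{equation}\label{psi}
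\Big|\int\psi_T\,d\mu-\frac12\int K\,d\lambda\Big|\le3T^2\eps\qquad\text{for all }T\ge r.
\end{equation}
Put $m:=2r$, so that $\tau=4m^2$, and let $q(x):=\P_x(|Z|\ge m)$. We have $\psi_m-\psi_r\ge3r^2q$. Applying \eqref{psi} with $T=m$ and $T=r$ yields
\begin{equation}\label{tail}
\int q\,d\mu\le5\eps.
\end{equation}

It remains to compare $\psi_m$ with $K$ at a fixed point $x$. Let $\mathcal E$ be the event that some partial sum $\xi_1+\cdots+\xi_k$ has absolute value $m$. Condition on the walk up to the first such $k$. The sum of the remaining steps is symmetric and has variance at most $v$. Hence $\P_x(\mathcal E)\le2q$ and $\E_x[Z^21_{\mathcal E}]\le(m^2+v)\P_x(\mathcal E)$. Outside $\mathcal E$ we have $|Z|<m$, and so
\[
v-\psi_m=\E_x[(Z^2-m^2)_+]\le2(m^2+v)\,q.
\]
If $K<\tau$, that is, $v<2m^2$, this gives $K\le2\psi_m+3\tau q$. If $K\ge\tau$, then $\psi_m\le m^2$ gives $q\ge\frac{v-m^2}{2(v+m^2)}\ge\frac16$. Using also $\psi_m\le\min\{v,m^2\}$, we have in both cases
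\[
1_{\{K\ge\tau\}}\le6q\qquad\text{and}\qquad2\psi_m\le\min\{K,\tau\}\le2\psi_m+6\tau q.
\]
We integrate with respect to $\mu$. The first claim follows from \eqref{tail}. By \eqref{psi} and \eqref{tail}, the error in the second claim is at most $6m^2\eps+30\tau\eps\le32\tau\eps$.
\end{proof}

For each single $K$ it thus suffices to delete the points with $K\ge\tau$. We cannot take the union of these sets over all $K$, as we have no bound on its size. Instead we use the convexity of $\mathcal K$.

\begin{lemma}\label{deletion}
If $\eps\le1/120$, then there is $Q\subseteq P$ with $|P\setminus Q|\le60\,\eps N$ that satisfies \eqref{marginals} with $\eta=900\,\tau\eps$.
\end{lemma}

\begin{proof}
We view vectors $w\in[0,1]^N$ as functions on the $N$ points of $P$. Let $\Omega$ be the compact convex set of those $w$ with $\int w\,d\mu\le30\eps$, and put
\[
\Phi(w,K):=\int(1-w)K\,d\mu-\int K\,d\lambda.
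\]
For each $K\in\mathcal K$, Lemma~\ref{truncation} shows that $w=1_{\{K\ge\tau\}}$ lies in $\Omega$ and satisfies $\Phi(w,K)\le32\tau\eps$. The function $\Phi$ is affine in each argument. It depends on $K$ only through the vector $(K(p_1),\ldots,K(p_N),\int K\,d\lambda)$, and these vectors form a bounded convex subset of $\R^{N+1}$. Von Neumann's minimax theorem, applied to $\Omega$ and the closure of this subset, provides one $w\in\Omega$ with
\begin{equation}\label{minimax}
\Phi(w,K)\le32\,\tau\eps\qquad\text{for all }K\in\mathcal K.
\end{equation}

Before rounding $w$ we pass to an integral that is non-negative and small, so that losing a factor $2$ does no harm. By Lemma~\ref{truncation} and $w\in\Omega$,
\[
\int(1-w)\min\{K,\tau\}\,d\mu\ge\int K\,d\lambda-62\,\tau\eps.
\]
Subtracting this from \eqref{minimax} gives $\int(1-w)(K-\tau)_+\,d\mu\le94\tau\eps$. Let $Q$ consist of the points with $w\le1/2$. Then $\alpha:=|P\setminus Q|/N\le60\eps\le1/2$, and $\int_Q(K-\tau)_+\,d\mu\le188\tau\eps$ for all $K\in\mathcal K$. From
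\[
\int_QK\,d\mu=\int\min\{K,\tau\}\,d\mu-\int_{P\setminus Q}\min\{K,\tau\}\,d\mu+\int_Q(K-\tau)_+\,d\mu
\]
and Lemma~\ref{truncation} we see that $\int_QK\,d\mu-\int K\,d\lambda$ lies between $-92\tau\eps$ and $220\tau\eps$. Since $\int K\,d\lambda\le1$ and $\tau\ge16$,
\[
\Big|\int K\,d\mu_Q-\int K\,d\lambda\Big|\le\frac{220\,\tau\eps+\alpha}{1-\alpha}\le450\,\tau\eps.
\]
For $K=K_{y,S}$ the left-hand side equals $|\sum_{j\in S}(F_j(y_j)-y_j)|$. Choosing $S=\{j\,|\,F_j(y_j)\ge y_j\}$ and then its complement proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
If $\eps>1/120$, take $Q=P$ and use $D^*(L)\le1$. If $d\le\ell(\eps)^2$, take $Q=P$ and use \eqref{folklore}. Otherwise take $Q$ from Lemma~\ref{deletion}. Deleting a fraction $\alpha$ of the points changes the empirical measure of any set by at most $\alpha$, so $D^*(Q)\le61\eps$. Lemmas~\ref{ranks} and~\ref{product} now give
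\[
D^*(L)\le61\,\eps+6300\,\tau\eps=O(\ell(\eps)^2\eps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{best}]
The first inequality is trivial. Let $P$ be any $N$-point set and $\eps:=D^*(P)$. In view of \eqref{folklore} it suffices to show $D^*_{\rm Lat}(N,d)=O(\ell(d/N)^2\eps)$. We may assume $\eps<\min\{c_0,1/120\}$. Then \eqref{known} gives $\eps\ge c_1d/N$, and in particular $\ell(\eps)=O(\ell(d/N))$.

Take $Q$ from Lemma~\ref{deletion} and let $k:=|P\setminus Q|$. Add the $k$ points $(i/k,\ldots,i/k)$, $0\le i<k$, to $Q$. The resulting $N$-point set $P'$ has $D^*(P')\le61\eps$. In each coordinate, the number of added points below $t$ differs from $kt$ by at most $1$. Hence $P'$ satisfies \eqref{marginals} with $\eta=900\tau\eps+d/N=O(\tau\eps)$. By Lemmas~\ref{ranks} and~\ref{product}, a centered Latinization of $P'$ has star discrepancy $O(\tau\eps)=O(\ell(d/N)^2\eps)$.
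\end{proof}

Let us explain how to compute $Q$. Each $g_j$ is a convex combination of indicators of intervals $[t,1)$, $t\in[0,1]$. When maximizing $\Phi(w,\cdot)$ we may round $t$ up to the set $\Gamma_j:=\{p_{1,j},\ldots,p_{N,j},1\}$. By linear programming duality for the constraint $\int K\,d\lambda\le1$, condition \eqref{minimax} is then equivalent to the existence of $\theta\ge0$ and $z_1,\ldots,z_d\in\R$ with $\theta+\sum_jz_j\le32\tau\eps$ and
\[
\frac1N\sum_{n:\,p_{n,j}\ge t}(1-w_n)-(1+\theta)(1-t)\le z_j\qquad\text{for all }j\in[d],\ t\in\Gamma_j.
\]
Together with $w\in\Omega$ these are $O(dN)$ linear inequalities in $N+d+1$ unknowns.

\section{Proof of Theorem~\ref{lower}}

Both examples are first constructed as measures. We pass to point sets with the following general form of the upper bound in \eqref{known}. It is the bound of \cite{HNWW01} for Vapnik-\v Cervonenkis classes, applied to the anchored boxes.

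\begin{theorem}\label{sampling}
There is a constant $C_0$ such that for all $d,N\in\N$ and every Borel probability measure $\nu$ on $[0,1)^d$ some $N$-point set $P$ satisfies $|\mu_P([0,y))-\nu([0,y))|\le C_0\sqrt{d/N}$ for all $y\in[0,1]^d$.
\end{theorem}

In example (ii), each of $M^2$ projections will have an error of order $\eps$. The next lemma supplies a weight that keeps these errors from adding up in any anchored box.

\begin{lemma}\label{weight}
Let $M\ge2$ be an integer, $s:=M^2$, $h:=1-1/s$ and $A:=(2s)^M$. There is a step function $\omega:[0,1)^{s-1}\to[-A,A]$ such that $V(y):=\int_{[0,y)}\omega(x)\,dx$ satisfies $V(1,\ldots,1)=1$ and
\[
0\le V(y)\le\frac2{1+|\{i\,|\,y_i\le h\}|}\qquad\text{for all }y\in[0,1]^{s-1}.
\]
\end{lemma}

\begin{proof}
Let $T_M$ be the Chebyshev polynomial of degree $M$. Then
\[
W(u):=\frac{1-T_M(1-2u/s)}{2u}
\]
is a polynomial of degree $M-1$ with $W(s\sin^2\theta)=\sin^2(M\theta)/(M^2\sin^2\theta)$. Hence $W(0)=1$ and $0\le W(u)\le\min\{1,1/u\}\le2/(1+u)$ for $u\in(0,s]$.

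For $0\le i\le s-1$ let $\gamma_i$ be the $i$th forward difference at $0$ of $u\mapsto W(s-1-u)$. Then $|\gamma_i|\le2^i$, and $\gamma_i=0$ for $i\ge M$. For $U\subseteq[s-1]$ the cell $\{x\,|\,x_i\ge h\Leftrightarrow i\in U\}$ has volume at least $s^{-|U|}/e$. Let $\omega$ be constant on this cell with integral $\gamma_{|U|}$. Then $|\omega|\le e(2s)^{M-1}\le A$.

If $u$ coordinates of $y$ equal $h$ and the others equal $1$, Newton's formula gives
\[
V(y)=\sum_i\binom{s-1-u}i\gamma_i=W(u).
\]
Moreover, $V$ vanishes if some $y_i=0$, and $V$ is affine in each variable on $[0,h]$ and on $[h,1]$. For general $y$, the value $V(y)$ is therefore a convex combination of $0$ and of values $W(u)$ with $|\{i\,|\,y_i\le h\}|\le u\le s-1$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Put $\beta:=\eps/3$, $C:=(24C_0)^2$, $d_0:=62^2$ and $\delta_0:=(2d_0)^{-128}$. In each part we define a probability measure $\nu$ that differs from $\lambda$ by at most $2\beta$ on every anchored box. Theorem~\ref{sampling} then provides an $N$-point set $P$ with
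\begin{equation}\label{close}
|\mu_P([0,y))-\nu([0,y))|\le\beta/8\qquad\text{for all }y\in[0,1]^d,
\end{equation}
and consequently $D^*(P)\le\eps$.

\medskip
(i) Let $t:=1-1/d$ and $y:=(t,\ldots,t)$. Let $\nu$ be the sum of $(1-\beta)\lambda$ and an atom of mass $\beta$ at $y$. If $|P\setminus Q|\le\eps N/24=\beta N/8$, then $\mu_Q$ and $\nu$ differ by at most $\beta/4$ on anchored boxes. Thus $D^*(Q)\le5\beta/4\le\eps/2$ and
\[
F_j(t)\le(1-\beta)t+\beta/4\le(1-\beta/2)\,t\qquad\text{for all }j\in[d].
\]
Since $t^d\ge1/4$, we get
\[
\Delta(Q)\ge\vol(y)-\vol(F(y))\ge\tfrac14\big(1-e^{-d\eps/6}\big)\ge\tfrac1{48}\min\{1,d\eps\}.
\]
Our assumptions imply $\min\{1,d\eps\}\ge48\eps$, so Lemma~\ref{ranks} gives $D^*(L)\ge\frac1{96}\min\{1,d\eps\}$.

\medskip
(ii) Let $M$ be the largest integer with $M^2\le d$ and $(2M^2)^{2M+4}\le1/\delta$. Then $M\ge62$. Since $M+1$ violates one of the two conditions, $M^2$ is at least a constant multiple of $\Lambda(d,\delta)$. With $s,h,A,\omega,V$ as in Lemma~\ref{weight} we have
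\begin{equation}\label{small}
3\beta\le\delta\le\frac1{16s^4A^2}.
\end{equation}
Put $R:=\lfloor1/(2s^2A\beta)\rfloor$ and $\rho:=1/(2sR)$. By \eqref{small} we have $R\ge1$, and therefore
\begin{equation}\label{rho}
sA\beta\le\rho\le2sA\beta\le sA\delta.
\end{equation}

Divide $[1-2/s,h]$ into $R$ intervals of length $2\rho$. Let $b:[0,1]\to[0,\beta]$ rise linearly from $0$ to $\beta$ on the first half of each interval, fall linearly to $0$ on the second half, and vanish elsewhere. For $j\in[s]$ write $x^{(j)}:=(x_i)_{i\in[s]\setminus\{j\}}$. Let $\nu$ have the density
\[
1+\sum_{j=1}^sb'(x_j)\,\omega(x^{(j)}),\qquad x\in[0,1)^d.
\]
It is non-negative because $s(\beta/\rho)A\le1$. Integration gives
\[
\nu([0,y))=\vol(y)+\Big(\prod_{i>s}y_i\Big)\sum_{j=1}^sb(y_j)\,V(y^{(j)}).
\]
In particular, $\nu$ is a probability measure, and $\nu(\{x\,|\,x_j<t\})=t+b(t)$ for $j\in[s]$. Suppose that $b(y_j)\ne0$ for exactly $u\ge1$ indices $j\in[s]$. All these $y_j$ are at most $h$, so by Lemma~\ref{weight} each of the $u$ corresponding summands lies in $[0,2\beta/u]$. Hence $\nu$ differs from $\lambda$ by at most $2\beta$ on anchored boxes, as required.

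Let $P$ satisfy \eqref{close}, let $|P\setminus Q|\le\delta N$, and let $L$ be a Latinization of $Q$. The deleted points have at most $s\delta N$ entries in the first $s$ coordinates. So among the $R$ disjoint intervals on which $b$ rises there is one, say $[t,t+\rho)$, that contains at most
\[
s\delta N/R=2s^2\rho\,\delta N\le4s^3A\delta\beta N\le\beta N/4
\]
of these entries; here we used \eqref{rho} and \eqref{small}. We have $b(t)=0$ and $b(t+\rho)=\beta$. From \eqref{close} and $|Q|\le N$ we conclude that for all $j\in[s]$
\[
F_j(t+\rho)-F_j(t)\ge\rho+\beta-\frac\beta4-\frac\beta4=\rho+\frac\beta2\qquad\text{and}\qquad F_j(t)\ge t-\frac\beta8-\delta\ge t-2\delta.
\]

Let the first $s$ coordinates of $y^-$ and $y^+$ be equal to $t$ and $t+\rho$, respectively, and let all further coordinates be $1$. The set $B:=[0,F(y^+))\setminus[0,F(y^-))$ is the difference of two nested anchored boxes. Its volume satisfies
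\[
\lambda(B)=\prod_{j=1}^sF_j(t+\rho)-\prod_{j=1}^sF_j(t)\ge s\Big(\rho+\frac\beta2\Big)(t-2\delta)^{s-1}.
\]
On the other hand, \eqref{same}, $\mu_Q\le(1+2\delta)\mu_P$ and $D^*(P)\le\eps$ give
\begin{align*}
\mu_L(B)=\mu_Q\big([0,y^+)\setminus[0,y^-)\big)&\le(1+2\delta)\big((t+\rho)^s-t^s+2\eps\big)\\
&\le s\rho\,(t+\rho)^{s-1}+2\delta s\rho+4\eps.
\end{align*}
Since $(t+\rho)^{s-1}-(t-2\delta)^{s-1}\le s(\rho+2\delta)$, we arrive at
\[
2D^*(L)\ge\lambda(B)-\mu_L(B)\ge\frac{s\beta}2(t-2\delta)^{s-1}-s\rho\big(s(\rho+2\delta)+2\delta\big)-4\eps.
\]
Here $(t-2\delta)^{s-1}\ge(1-3/s)^s\ge1/64$. By \eqref{rho} and \eqref{small},
\[
s\rho\big(s(\rho+2\delta)+2\delta\big)\le2s^2A\beta\cdot2s^2A\delta\le\beta.
\]
As $s\ge62^2>3840$, it follows that
\[
2D^*(L)\ge\frac{s\eps}{384}-5\eps\ge\frac{s\eps}{768}.
\]
Because $s=M^2$ is at least a constant multiple of $\Lambda(d,\delta)$, this proves (ii).
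\end{proof}

\begin{thebibliography}{99}

\bibitem{CDKP24} F.~Cl\'ement, C.~Doerr, K.~Klamroth, L.~Paquete. Transforming the challenge of constructing low-discrepancy point sets into a permutation selection problem. arXiv:2407.11533, 2024.

\bibitem{Dic26} J.~Dick. Optimal polynomial tractability exponents for the inverse star discrepancy. arXiv:2607.23571, 2026.

\bibitem{Doe14} B.~Doerr. A lower bound for the discrepancy of a random point set. \emph{J. Complexity} 30 (2014), 16--20.

\bibitem{DDG18} B.~Doerr, C.~Doerr, M.~Gnewuch. Probabilistic lower bounds for the discrepancy of Latin hypercube samples. In: \emph{Contemporary Computational Mathematics}, Springer, 2018, 339--350. arXiv:1707.08481.

\bibitem{FHKL16} Y.~Filmus, H.~Hatami, N.~Keller, N.~Lifshitz. On the sum of the $L_1$ influences of bounded functions. \emph{Israel J. Math.} 214 (2016), 167--192.

\bibitem{GH21} M.~Gnewuch, N.~Hebbinghaus. Discrepancy bounds for a class of negatively dependent random points including Latin hypercube samples. \emph{Ann. Appl. Probab.} 31 (2021), 1944--1965.

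\bibitem{HNWW01} S.~Heinrich, E.~Novak, G.~W.~Wasilkowski, H.~Wo\'zniakowski. The inverse of the star-discrepancy depends linearly on the dimension. \emph{Acta Arith.} 96 (2001), 279--302.

\bibitem{Hin04} A.~Hinrichs. Covering numbers, Vapnik-\v Cervonenkis classes and bounds for the star-discrepancy. \emph{J. Complexity} 20 (2004), 477--483.

\bibitem{LN90} N.~Linial, N.~Nisan. Approximate inclusion-exclusion. \emph{Combinatorica} 10 (1990), 349--365.

\bibitem{MBC79} M.~D.~McKay, R.~J.~Beckman, W.~J.~Conover. A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. \emph{Technometrics} 21 (1979), 239--245.

\bibitem{Nie92} H.~Niederreiter. \emph{Random Number Generation and Quasi-Monte Carlo Methods}. SIAM, 1992.

\bibitem{NS94} N.~Nisan, M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity} 4 (1994), 301--313.

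\bibitem{Roy26} P.~T.~Roy. LAT: a Latinized aperiodic tiling for any sample size. arXiv:2609.31593, 2026.

\bibitem{SGB07} Y.~Saka, M.~Gunzburger, J.~Burkardt. Latinized, improved LHS, and CVT point sets in hypercubes. \emph{Int. J. Numer. Anal. Model.} 4 (2007), 729--743.

\end{thebibliography}

\end{document}
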